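# Root-n Inference for Direct Treatment Effects with Treatment Assignment Interference on Any Network and at Any Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one network in which units influence both each other's outcomes and each other's treatments. Treatments follow an Ising model with unknown parameters on an arbitrary observed network. Potential outcomes are fixed and subject to interference of unknown form. We obtain three results. First, an explicit estimator of the direct effect at the realized assignment is root-$n$ consistent and asymptotically normal, with a possibly random variance. This gives Wald intervals that are valid uniformly over networks, temperatures and external fields, even where the parameters cannot be estimated consistently. Second, we find the minimax rates. The rate for the realized effect is that of a coin-flip experiment. The rate for the design-averaged effect is the fluctuation scale of Lipschitz functions of the assignment, so phase transitions slow down only the latter. Third, the intervals remain valid out of equilibrium, after polynomially many logit revisions from any initial assignment. The proofs add Gaussian noise that makes the treatments conditionally independent, and then remove it by deconvolution.

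*Keywords*: causal inference under interference; Ising model; uniform inference; weak identification

## 1 Introduction

We construct prediction intervals for the direct effect of a treatment whose adoption is itself subject to peer influence. Vaccination is a typical case: contacts affect both a person's decision and that person's health. Interference in outcomes has been studied extensively for randomized experiments [14, 19] and for weakly dependent observational data [15, 17]. Much less is known when peer influence is strong enough to move a whole population together.

Cattaneo, He and Yu [7] exposed the difficulty using the Curie–Weiss model, in which all pairs of treatments interact equally. The asymptotic variance of the Hájek estimator then depends on an inverse temperature $\beta$ that cannot be estimated consistently when $\beta<1$ [2]. At $\beta=1$ the rate falls to $n^{-1/4}$ and the limit is not Gaussian. For $\beta>1$ the centering changes. They obtain conservative intervals over $\beta\in[0,1]$, and leave uniform inference open for low temperatures, external fields and block structures.

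We treat the general pairwise model
$$
\mathbb P_\theta(W=w)\propto\exp\Big(\tfrac12 w^\top A_\theta w+x_\theta^\top w\Big),\qquad w\in\{-1,1\}^n, \tag{1}
$$
where $W_i=1$ if unit $i$ is treated. Here $A_\theta$ and $x_\theta$ are unknown linear combinations of observed networks and covariates. The model contains all the assignment mechanisms in [7], as well as lattices, irregular graphs and interactions of either sign. We distinguish the average direct effect $\tau$ at the realized assignment from its design average $\bar\tau$, which is the target in [7]. Our results are as follows.

1. One estimator of $\tau$ has a root-$n$ Gaussian approximation throughout the model (Theorem 3.1). It yields uniformly valid Wald intervals (Theorem 4.1). We need no mixing condition, identification condition, exposure mapping or outcome model.
2. The minimax rate for $\tau$ does not depend on the assignment mechanism, while that for $\bar\tau$ is a concentration constant of $\mathbb P_\theta$ (Theorem 3.2). In particular, root-$n$ inference across phase transitions is impossible for $\bar\tau$, so the change of target is necessary.
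3. The intervals stay valid when treatments come from logit dynamics that have not reached equilibrium (Theorem 5.1).

Several recent papers address parts of this problem. Bhowal, Chatterjee and Mukherjee [4] extend the Gaussian limit of [7] to graphon-based assignment, at high temperature and with a complete outcome network. Liu, Zhang and Tchetgen Tchetgen [15] use conditional propensities from models like (1) and prove normality under weak dependence. Bhattacharya and Sen [3] obtain consistency at low temperature under a parametric outcome model.

The closest probabilistic result is that of Deb [11], who extends Comets and Janžura [9] to prove studentized limit theorems for conditionally centered sums at all temperatures. Those sums have nonrandom coefficients, and the accompanying estimation theory requires consistency. Our coefficients are unknown functions of the entire assignment, and our estimator of $\theta$ may be inconsistent.

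Some ingredients are borrowed. The target $\tau$ is the assignment-conditional effect of [19]. Weighting by known leave-one-out propensities appears as a proof device in [7]. Our first step uses the covariate-balancing loss of [13, 21], and its analysis follows the spirit of [8, 10]. Li and Wager [14] balance network principal components for a different purpose. The Gaussian mixture representation is the Hubbard–Stratonovich transform in the form used by [1]; the latent variable of [7] is its rank-one case. To our knowledge, the adjustment that removes the need for identification and the deconvolution argument of Lemma 3.2 are new.

## 2 Setup

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. An integer $k$ and a constant $K\ge1$ are fixed. Everything else may change arbitrarily with $n$, so all limits below are uniform over the models allowed.

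**Assumption 1 (Ising Network Assignment).** *We observe symmetric matrices $A_1,\dots,A_k$ with zero diagonal and vectors $x_1,\dots,x_k$, with $|x_{l,i}|+\sum_j|A_{l,ij}|\le1$ for all $l,i$. For $c\in\mathbb R^k$ put $A_c=\sum_lc_lA_l$ and $x_c=\sum_lc_lx_l$. The assignment has law (1) for some $\theta\in\Theta=[-K,K]^k$.*

Define the $n\times k$ matrix $L(w)$ by $L(w)c=x_c+A_cw$. Given the other treatments, the log-odds of $W_i=1$ are $2(L(W)\theta)_i$. The bound on row sums is therefore an overlap condition. It does not impose weak dependence, because $K$ is arbitrary.

Any graph with degrees $d_i$ can be used by giving edge $ij$ the weight $1/\max(d_i,d_j)$. The Curie–Weiss model has $A_\theta=\beta(\mathbf 1\mathbf 1^\top-I)/n$ and $x_\theta=h\mathbf 1$.

Potential outcomes $Y_i(w)$ are nonrandom, and we observe $Y_i=Y_i(W)$. For $j\ne i$, let $H_{ij}$ be the largest absolute change in $Y_i(w)$ that flipping $w_j$ can cause. Set $H_{ii}=0$ and $b=\|H\|_F/\sqrt n$.

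**Assumption 2 (Bounded Total Influence).** *$|Y_i(w)|\le1$ for all $i,w$, and all row and column sums of $H$ are at most $K$.*

The matrix $H$ is unknown and need not be related to the $A_l$. The assumption allows arbitrary neighborhood interference on a graph of bounded degree. It also allows bounded Lipschitz responses to the treated share of neighbors when all degrees have a common order $d$, and then $b^2=O(1/d)$. Conditionally on the graph and the response functions, this covers the graphon models of [7, 14] with such responses and $d/\log n\to\infty$. We call interference *diffuse* if $b\to0$.

Let $Y_i^{\pm}$ be the outcome when $W_i$ is set to $\pm1$ and all other treatments keep their realized values. Define
$$
\tau_i=Y_i^+-Y_i^-,\qquad \tau=\frac1n\sum_i\tau_i,\qquad \bar\tau=\mathbb E_\theta\tau,\qquad s^2=\frac1n\sum_i(\tau_i-\tau)^2 .
$$

The estimator uses the tuning constants
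$$
\eta=n^{-1/64},\qquad \varepsilon=\eta^8=n^{-1/8},\qquad M=\eta^2\sqrt n .
$$
These exponents keep the proofs short and have not been optimized for finite samples. Let $\operatorname{clip}$ denote coordinatewise truncation to $[-M,M]$, and let $\operatorname{Hub}(z)=\int_0^z\operatorname{clip}(t)\,dt$.

**Algorithm 1 (Adjusted Inverse Weighting).**

1. *Weights.* Put $\omega_i(\vartheta)=\exp\{-2W_i(L(W)\vartheta)_i\}$ and $a_i(\vartheta)=W_i\{1+\omega_i(\vartheta)\}$. Let $\hat\theta$ minimize $\sum_i\{\omega_i(\vartheta)+\log\omega_i(\vartheta)\}$ over $\Theta$. Write $\hat\omega_i,\hat a_i$ for the values at $\hat\theta$, and put $\hat y_i=\hat\omega_iY_i$.
2. *Principal components.* Take a Frobenius-orthonormal basis $(E_l)$ of $\operatorname{span}\{A_l\}$, and put $\Omega=\sum_lE_l^2$. Let $D$ be diagonal with $D_{ii}=\mathbf 1\{\Omega_{ii}\le\varepsilon^4\}$. Let $P$ project onto the eigenvectors of $D\Omega D$ with eigenvalue above $\varepsilon^2$.
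3. *Regressors.* Let $B_c$ be $(D-P)A_c$ with its diagonal set to zero. Define $X(w)c=(D-P)x_c+B_cw$ and $\|c\|_w^2=\|X(w)c\|^2+\|A_c\|_F^2$.
4. *Adjustment.* Let $\hat c$ minimize
$$
\sum_i\operatorname{Hub}\big((X(W)c)_i\big)-\langle\hat y,X(W)c\rangle+\tfrac\eta2\|c\|_W^2 . \tag{2}
$$
Put $\hat\mu=P\hat y+\operatorname{clip}(X(W)\hat c)$ and $R=Y-\hat\mu$.
5. *Return* $\hat\tau=n^{-1}\sum_i\hat a_iR_i$.

The algorithm needs one eigendecomposition and two convex programs in $k$ variables. The weight $a_i(\theta)$ equals $W_i/\mathbb P_\theta(W_i\mid W_{-i})$.

Without the adjustment, estimating $\theta$ would shift the estimator by about $-2\langle L(W)(\hat\theta-\theta),\hat y\rangle/n$. This shift has order $n^{-1/2}$, and $\hat\theta$ need not be consistent. Subtracting $\hat\mu$ cancels the shift whatever the law of $\hat\theta$. The projection $P$ treats separately the few collective directions in which the regressors fluctuate strongly. The matrix $D$ and the clipping control units of high leverage.

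## 3 Distribution Theory

All proofs are in the supplemental appendix.

### 3.1 Uniform Gaussian Approximation

Put $\hat q_i=W_i\hat\omega_iR_i$ and $\hat\kappa=\|B_{\hat c}\|_F/\sqrt n$, and define
$$
\hat V=\frac1n\Big[\sum_i(\hat a_iR_i-\hat\tau)^2+4\operatorname{tr}(B_{\hat c}^2)-\sum_{i\ne j}\hat q_i\hat q_j\big\{\exp(4W_iW_jA_{\hat\theta,ij})-1\big\}\Big].
$$

**Theorem 3.1 (Uniform Gaussian Approximation).** *Under Assumptions 1 and 2, there is a nonnegative function $V$ of $W$, with $V=O_{\mathbb P}(1)$, for which the following hold.*

1. *For every bounded continuous $\varphi$, with $\mathsf Z\sim\mathsf N(0,1)$ independent of $W$,*
$$
\mathbb E\,\varphi\big(\sqrt n(\hat\tau-\tau),V\big)-\mathbb E\,\varphi\big(V^{1/2}\mathsf Z,V\big)\to0 .
$$
*In particular, $\sqrt{n/V}\,(\hat\tau-\tau)\rightsquigarrow\mathsf N(0,1)$ whenever $1/V=O_{\mathbb P}(1)$.*
2. *$\hat\kappa=O_{\mathbb P}(1)$, and*
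$$
|\hat V-V-s^2|\le b^2+4b\hat\kappa+o_{\mathbb P}(1).
$$

The variance is allowed to be random because it can depend on the phase in which the population settles. Under diffuse interference, $\hat V=V+s^2+o_{\mathbb P}(1)$. The excess $s^2$ is Neyman's heterogeneity term, which is already present in a randomized experiment without interference.

### 3.2 Optimal Rates

Let $\tilde\tau$ be $n^{-1}\sum_i\hat a_iY_i$ truncated to $[-2,2]$. Define
$$
\sigma(\theta)=\sup_\phi\ \mathbb E_\theta|\phi(W)-\mathbb E_\theta\phi(W)|,
$$
where $\phi$ ranges over functions that change by at most $1/n$ when one treatment is flipped.

**Theorem 3.2 (Minimax Rates).** *Let Assumption 1 hold and let $n$ be large. For every $\theta$, the following hold with constants depending only on $k$ and $K$. The infima are over all estimators, including those that know $\theta$. The estimator $\tilde\tau$ attains both rates.*

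1. *For every $b_0\ge0$, over outcomes bounded by one with $b\le b_0$,*
$$
\inf_{\check\tau}\sup_Y\mathbb E_\theta|\check\tau-\tau|\asymp\min\{1,(1+b_0)/\sqrt n\}.
$$
2. *Over outcomes satisfying Assumption 2,*
$$
\inf_{\check\tau}\sup_Y\mathbb E_\theta|\check\tau-\bar\tau|\asymp\sigma(\theta).
$$

In the Curie–Weiss model with $h=0$, the mean absolute magnetization has order $n^{-1/4}$ at $\beta=1$ and order one for $\beta>1$ [12]. Hence no estimator of $\bar\tau$ beats $n^{-1/4}$ at criticality, and none is uniformly consistent at low temperature. The outcomes that prove this are affine in the treated share on the complete graph, a case allowed in [7].

### 3.3 Main Technical Contribution

Put $\lambda=kK+1$ and $Q=A_\theta+\lambda I$, which is positive definite. Draw $G\sim\mathsf N(0,Q)$ independently of $W$, and set
$$
U=x_\theta+QW+G,\qquad \xi_i=e^{-2\lambda-2W_iG_i}-1,\qquad \Gamma_{ij}=e^{4W_iW_jQ_{ij}}-1 .
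$$
These variables are used only in proofs. Write $\mathbb E_U$ and $\mathbb E_W$ for expectations given $U$ and given $W$.

**Lemma 3.1 (Gaussianization).** *Given $U$, the $W_i$ are independent with means $\tanh U_i$. Given $W$, the vector $\xi$ has mean zero and covariance $\Gamma$, and $\|\Gamma\|$ is bounded.*

Thus, given $U$, the study is a Bernoulli experiment. Weighting by the propensities of that experiment adds to our statistic a term linear in $\xi$. The next lemma removes that term.

**Lemma 3.2 (Deconvolution).** *Let $S$, $V^0$ and $q\in\mathbb R^n$ be functions of $W$, with $\|q\|=O(\sqrt n)$ and $\|q\|_\infty=o(\sqrt n)$ uniformly in $W$. Put $V^\dagger=q^\top\Gamma q/n$. Let $V^*=O_{\mathbb P}(1)$ be a nonnegative function of $U$. Suppose that:*

- *(a) $\mathbb E_U\exp\{\mathrm it(S+\langle q,\xi\rangle/\sqrt n)\}=e^{-t^2V^*/2}+o_{\mathbb P}(1)$ for each $t$;*
- *(b) $V^\dagger$ is within $o_{\mathbb P}(1)$ of a function of $U$;*
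- *(c) $V^*=V^0+V^\dagger+o_{\mathbb P}(1)$.*

*Then $V=\max(V^0,0)$ equals $V^0+o_{\mathbb P}(1)$, and $\mathbb E\varphi(S,V)-\mathbb E\varphi(V^{1/2}\mathsf Z,V)\to0$ for every bounded continuous $\varphi$.*

The analysis in [7] approximates the law of the latent variable separately in each temperature regime. Lemma 3.2 never uses the marginal law of $U$. This is why it applies on networks whose phase diagram is unknown.

## 4 Uniform Inference

Fix $\alpha\in(0,1)$, an arbitrarily small variance floor $\nu>0$, and a bound $b_0\ge0$. Define
$$
\hat{\mathcal C}(\alpha)=\Big[\hat\tau\pm z_{1-\alpha/2}\,n^{-1/2}\max\{\hat V+b_0^2+4b_0\hat\kappa,\ \nu\}^{1/2}\Big].
$$

**Theorem 4.1 (Feasible Uniform Inference).** *Let $r_n\to0$. Let $\mathcal M_n$ contain all networks, covariates, parameters and outcomes satisfying Assumptions 1 and 2 with $b\le b_0+r_n$. Then*
$$
\liminf_{n\to\infty}\ \inf_{\mathcal M_n}\mathbb P\big[\tau\in\hat{\mathcal C}(\alpha)\big]\ge1-\alpha,
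$$
*and the length is $O_{\mathbb P}(n^{-1/2})$ uniformly. Coverage tends to exactly $1-\alpha$ if $b_0=0$, $s^2=o_{\mathbb P}(1)$ and $\mathbb P(V\ge\nu)\to1$.*

For diffuse interference one takes $b_0=0$, and nothing about the outcome network needs to be known.

Otherwise the allowance $b_0^2$ cannot be reduced. Take $A_l=0$ and $x_l=0$, pair the units, and let $Y_i(w)=bw_{i'}/2$, where $i'$ is the partner of $i$. Then $\tau=s^2=0$ and $\hat V\to b^2$, while $n\operatorname{Var}(\hat\tau)=2b^2$.

## 5 Extensions and Generalizations

### 5.1 Treatment Assignment out of Equilibrium

Model (1) is the stationary law of logit revision dynamics [5]. Each unit, at the rings of an independent rate-one Poisson clock, redraws its treatment from $\mathbb P_\theta(\cdot\mid W_{-i})$. At low temperature, convergence can take exponential time. Inference becomes valid much sooner.

**Theorem 5.1 (Arbitrary Initial Assignment).** *Theorems 3.1 and 4.1 remain true if $W$ is the state of these dynamics at a time $t_n$ with $t_n/n^3\to\infty$, started from any initial distribution.*

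The initial assignment may depend on the potential outcomes, and it may determine which phase is observed.

### 5.2 Spillover Effects

Take known weights $\pi_{ij}\ge0$ with $\pi_{ii}=0$ and all row and column sums at most one. The outcomes $Y_j'=\sum_i\pi_{ij}Y_i$ have influences at most $\sum_i\pi_{ij}(H_{il}+2\cdot\mathbf 1\{i=l\})$, so they satisfy Assumption 2 with $K+2$. Their direct effect is the $\pi$-weighted spillover from treating one unit, averaged over units. Theorems 3.1, 4.1 and 5.1 therefore apply to it.

### 5.3 Unobserved Assignment Network

The assignment network, unlike the outcome network, cannot be left entirely unknown. Let $z$ be a zero-field Curie–Weiss vector with $\beta>1$, and consider two priors.

Under the first, draw uniform signs $t$ and take $A_\theta=\beta(tt^\top-I)/n$ and $Y_i(w)=t_i$. We may then write $W_i=t_iz_i$, and $\tau=0$. Under the second, treatments are fair coins and $Y_i(w)=z_iw_i$, so $\tau=2n^{-1}\sum_iz_i$ stays away from zero in probability.

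In both cases $W$ is uniform and independent of $z$, and $Y_i=z_iW_i$. No function of $(W,Y)$ is consistent under both priors.

# Supplemental Appendix

## SA.1 Notation and Preliminaries

Constants $C$ depend only on $k$, $K$ and the order of any moment involved, and $n$ is large. We write $F\prec r_n$ if $F=O_{\mathbb P}(n^\gamma r_n)$ for every $\gamma>0$. The symbol $\circ$ denotes the coordinatewise product. We repeatedly use that bounded absolute row and column sums imply a bounded operator norm.

Let $\omega,a$ be evaluated at the true $\theta$, and put
$$
y=\omega\circ Y,\qquad\Delta=\hat\theta-\theta,\qquad\delta=L(W)\Delta,\qquad N=\sqrt{n/\eta}.
$$
Then $MN=\eta^{3/2}n$ and $MN^2=\eta n^{3/2}$. The entries of $\omega,\hat\omega,\delta$ are bounded, and $|\hat\omega_i-\omega_i|\le C|\delta_i|$. The matrix $\bar H_{ij}=\mathbf 1\{i=j\}+H_{ij}+\sum_l|A_{l,ij}|$ has bounded row and column sums.

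Put $m_i=\tanh U_i$, $v_i=1-m_i^2$ and $\zeta=W-m$. Direct calculation gives
$$
\omega_i^*:=e^{-2W_iU_i}=\omega_i(1+\xi_i)=1-\frac{2m_i\zeta_i}{v_i},\qquad a_i^*:=W_i(1+\omega_i^*)=a_i+W_i\omega_i\xi_i=\frac{2\zeta_i}{v_i}. \tag{3}
$$
Given $W$, each $U_i$ is Gaussian with bounded mean and variance. Hence $\mathbb E_Wv_i^{-p}\le C$ for every $p$, and $\max_iv_i^{-1}\prec1$.

For a function of $(W,U)$, let $\partial_jF$ be half the difference between its values at $W_j=1$ and $W_j=-1$, with $U$ fixed. For a vector $u$, let $\partial u=(\partial_ju_i)_{ij}$. The product rule is
$$
\partial_j(FF')=F\,\partial_jF'+F'\,\partial_jF-2W_j\,\partial_jF\,\partial_jF'. \tag{4}
$$
The entries of $\partial\omega$, $\partial Y$ and $\partial y$ are bounded in absolute value by those of $C\bar H$.

We use the Efron–Stein and Gaussian Poincaré inequalities [6]:
$$
\operatorname{Var}_UF\le\sum_jv_j\mathbb E_U(\partial_jF)^2,\qquad \operatorname{Var}_WF\le\|Q\|\,\mathbb E_W\|\nabla_GF\|^2 .
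$$
Let $|\cdot|_p$ be the $L^p$ norm given $U$. For a $U$-measurable matrix $T$, the Hanson–Wright and Hoeffding inequalities [6, 18] give
$$
\big|\zeta^\top T\zeta-\mathbb E_U\zeta^\top T\zeta\big|_p+\big|\,\|T\zeta\|\,\big|_p\le C\|T\|_F,\qquad \big|\,\|T\zeta\|_\infty\big|_p\le C\sqrt{\log n}\,\|T\|. \tag{5}
$$

**Lemma SA.1.**

*(a) If each $u_i$ is free of $W_i$, then $\mathbb E_U[\langle\zeta,u\rangle F]=\sum_iv_i\mathbb E_U[u_i\partial_iF]$, and*
$$
\mathbb E_U\langle\zeta,u\rangle^2=\sum_iv_i\mathbb E_Uu_i^2+\sum_{i\ne j}v_iv_j\mathbb E_U[\partial_ju_i\,\partial_iu_j].
$$
*The last sum is at most $\sum_{i,j}v_iv_j\mathbb E_U(\partial_ju_i)^2$. If the $u_i$ have degree at most two in $W$, the total is at most $3\sum_iv_i\mathbb E_Uu_i^2$.*

*(b) For any vectors $u,u'$,*
$$
\operatorname{Var}_U\langle u,u'\rangle\le C\,\mathbb E_U\big[\|\partial u\|^2\|u'\|^2+\|\partial u'\|^2\|u\|^2+\|\partial u\|^2\|\partial u'\|_F^2\big].
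$$

*(c) Let $\mathcal T$ be a nonrandom space of matrices of dimension at most $k$. There is a function $\Lambda$ of $U$, with $\mathbb E_W\Lambda^p\le C$ for every $p$, such that $\|T\|_F^2\le\Lambda\sum_jv_j\|T_{\cdot j}\|^2$ for all $T\in\mathcal T$.*

*Proof.* (a) Apply $\mathbb E_U[\zeta_iF]=v_i\mathbb E_U\partial_iF$ once for the first identity and twice for each cross term. The bounds follow from $2|xx'|\le x^2+x'^2$ and from the orthogonal expansion in products of the $\zeta_j$. That expansion gives $\sum_jv_j\mathbb E_U(\partial_jF)^2\le2\operatorname{Var}_UF$ in degree two.

(b) Combine (4) with Efron–Stein.

(c) Take a Frobenius-orthonormal basis $(T_l)$ and put $\Lambda=\sum_{j,l}v_j^{-1}\|(T_l)_{\cdot j}\|^2$. Minkowski's inequality bounds its moments. By Cauchy–Schwarz,
$$
\|T\|_F^4\le\sum_jv_j\|T_{\cdot j}\|^2\sum_jv_j^{-1}\|T_{\cdot j}\|^2\le\Lambda\|T\|_F^2\sum_jv_j\|T_{\cdot j}\|^2.\qquad\square
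$$

Finally, we use the characteristic-function form of Stein's method [20]. If $\phi(0)=1$, $V\ge0$ and $|\phi'(t)+tV\phi(t)|\le r$ on $[-t_0,t_0]$, then integrating $(e^{t^2V/2}\phi)'$ gives
$$
|\phi(t)-e^{-t^2V/2}|\le t_0r\qquad(|t|\le t_0). \tag{6}
$$

## SA.2 The First-Step Estimator

**Lemma SA.2.** *$\mathbb E\|\delta\|\le C$ and $\|\delta\|+\|A_\Delta\|_F=O_{\mathbb P}(1)$.*

*Proof.* **Step 1: the fitted fields control the couplings.** Let $\Pi$ project onto the column space of $L(m)$. Since $L(W)c=L(m)c+A_c\zeta$,
$$
\|L(W)c\|^2\ge\|A_c\zeta\|^2-\|\Pi A_c\zeta\|^2 .
$$
Put
$$
\Lambda_1=\sum_l\|\Pi A_l\zeta\|,\qquad \Lambda_2=\sum_{l,l'}\big|\zeta^\top A_lE_{l'}\zeta-\mathbb E_U\zeta^\top A_lE_{l'}\zeta\big|.
$$
Both have bounded moments given $U$, by (5), because $\|\Pi A_l\|_F\le\sqrt k$ and $\|A_lE_{l'}\|_F\le1$.

Expand one factor of $A_c^2$ in the $A_l$ and the other in the $E_{l'}$. Lemma SA.1(c) then gives, simultaneously for all $c\in\Theta-\Theta$,
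$$
\|A_c\|_F^2\le\Lambda\big\{\|L(W)c\|^2+C\Lambda_1^2+C\Lambda_2\|A_c\|_F\big\}.
$$
Thus $\|A_\Delta\|_F\le\Lambda_3(1+\|\delta\|)$, where $\Lambda_3=C(1+\Lambda)(1+\Lambda_1+\Lambda_2)$.

**Step 2: the score.** Put $\ell(c)^2=\sum_iv_i^{-1}\mathbb E_U(L(W)c)_i^2$. With $0/0=0$, define
$$
\Xi_1=\sup_c\frac{\langle a-a^*,L(W)c\rangle}{\|L(W)c\|},\qquad\Xi_2=\sup_c\frac{\langle a^*,L(W)c\rangle}{\ell(c)} .
$$
Expand $c$ in orthonormal bases for the respective denominators. Lemmas 3.1 and SA.1(a) give $\mathbb E_W\Xi_1^2\le C$ and $\mathbb E_U\Xi_2^2\le C$.

Let $\Pi'$ project onto the column space of $L(W)$. From $L(m)c=L(W)c-A_c\zeta$ and Cauchy–Schwarz,
$$
\ell(c)^2\le\Xi_3\{\|L(W)c\|^2+\|A_c\|_F^2\},\qquad\Xi_3=\sum_iv_i^{-1}\Big\{2\Pi'_{ii}+\Omega_{ii}+2\sum_l(E_l\zeta)_i^2\Big\}.
$$
The first two parts of $\Xi_3$ have bounded moments given $W$, since $\operatorname{tr}\Pi'\le k$ and $\operatorname{tr}\Omega\le k$. By (5), the third part has $|\cdot|_p$ norm at most $C$ times the second.

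**Step 3: conclusion.** The loss defining $\hat\theta$ has gradient $-2L(W)^\top a$ at $\theta$. Its Hessian on $\Theta$ is at least $C^{-1}L(W)^\top L(W)$. Therefore
$$
\|\delta\|^2\le C\langle a,\delta\rangle\le C(\Xi_1+\Xi_2\Xi_3^{1/2})(1+\Lambda_3)(1+\|\delta\|).
$$
So $\|\delta\|\le1+C(\Xi_1+\Xi_2\Xi_3^{1/2})(1+\Lambda_3)$. Each factor is $O_{\mathbb P}(1)$, and Hölder's inequality bounds the mean. $\square$

## SA.3 The Adjustment

The seminorms $\|\cdot\|_w$ share one null space, on which $X(\cdot)c$ and $B_c$ vanish. We work modulo that space, so (2) has a unique minimizer. Write $\operatorname{exc}(z)=z-\operatorname{clip}(z)$.

**Lemma SA.3.**

*(a) $DP=P$, $DX(w)=X(w)$, $\operatorname{tr}(I-D)\le k\sqrt n$, $\operatorname{tr}P\le k\varepsilon^{-2}$ and $P_{ii}\le\varepsilon^2$.*

*(b) For all $c$ and $w\in[-1,1]^n$, we have $\|B_c\|_F\le\|A_c\|_F$ and*
$$
\max\big\{\|(D-P)A_c\|,\ \tfrac12\|B_c\|,\ \|X(w)c-(D-P)L(w)c\|\big\}\le\varepsilon\|A_c\|_F .
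$$

*(c) $\|\hat c\|_W\le CN$, $\|\hat\mu\|\le C\sqrt n$, $\|\hat\mu\|_\infty\le CM$, $D\hat\mu=\hat\mu$ and $\|(I-D+P)(\hat y-\hat\mu)\|\le CM$.*

*Proof.* (a) Use $\operatorname{tr}\Omega\le k$ and $P\preceq\varepsilon^{-2}D\Omega D$.

(b) Cauchy–Schwarz gives $A_c^2\preceq\|A_c\|_F^2\,\Omega$, and $\|(D-P)\Omega(D-P)\|\le\varepsilon^2$ by construction. This bounds $\|(D-P)A_c\|$. The deleted diagonal entries are $-(PA_c)_{ii}$. Their squares sum to at most $\max_iP_{ii}\|A_c\|_F^2$, which gives the remaining bounds.

(c) The first-order condition for (2) is
$$
\langle X(W)c,\ \hat y-\operatorname{clip}(X(W)\hat c)\rangle=\eta\langle c,\hat c\rangle_W\quad\text{for all }c. \tag{7}
$$
If $|\hat y_i|\le C_0\le M/2$, then $z\hat y_i\le\frac12z\operatorname{clip}(z)+\frac12C_0^2$ for all $z$. Taking $c=\hat c$ gives
$$
\|\operatorname{clip}(X(W)\hat c)\|^2+2\eta\|\hat c\|_W^2\le C_0^2n .
$$
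Together with (a) and $\|P\hat y\|_\infty\le\varepsilon\|\hat y\|$, this proves the first four claims.

For the last claim, $(I-D)(\hat y-\hat\mu)=(I-D)\hat y$ has norm at most $Cn^{1/4}$. Also
$$
\|P(\hat y-\hat\mu)\|\le\|PX(W)\hat c\|+\varepsilon\|\operatorname{exc}(X(W)\hat c)\|_1\le C\varepsilon N+C\varepsilon N^2/M\le CM.\qquad\square
$$

The next lemma shows that, given $U$, the adjustment is close to an affine function whose $i$th coordinate is free of $W_i$.

**Lemma SA.4.** *There is a $U$-measurable $\bar c$ with $\|\hat c-\bar c\|_m\prec\eta^4\sqrt n$. Put $\bar B=B_{\bar c}$ and*
$$
\mu^\circ=P\,\mathbb E_Uy+\operatorname{clip}(X(m)\bar c)+\bar B\zeta .
$$
*Then $\|\hat\mu-\mu^\circ\|\prec\eta^4\sqrt n$ and $\langle a^*,\hat\mu-\mu^\circ\rangle\prec\eta^{3/2}\sqrt n$. Moreover $\hat\kappa=O_{\mathbb P}(1)$, and for every $p$,*
$$
\big|\,\|\mu^\circ\|_\infty\big|_p+\|\bar B\|\prec M,\qquad\big|\,\|\mu^\circ\|\,\big|_p+\|\bar B\|_F\prec N. \tag{8}
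$$

*Proof.* Expand $A_c$ in the $E_l$ and apply (5) and Lemma SA.3(b). Uniformly in $c$,
$$
\|A_c\zeta\|+\|B_c\zeta\|\prec\|A_c\|_F,\qquad\|B_c\zeta\|_\infty\prec\varepsilon\|A_c\|_F. \tag{9}
$$
Since $X(W)c=X(m)c+B_c\zeta$, the norms $\|\cdot\|_W$ and $\|\cdot\|_m$ agree up to factors $\prec1$. In particular $\|\hat c\|_m\prec N$.

Let $\bar c$ minimize
$$
\sum_i\operatorname{Hub}\big((X(m)c)_i\big)+\mathbb E_U\Big[\tfrac12\|B_c\zeta\|^2-\langle y,X(W)c\rangle+\tfrac\eta2\|c\|_W^2\Big]. \tag{10}
$$
This function is $\eta$-strongly convex for $\|\cdot\|_m$. Let $e$ belong to a $U$-measurable $\|\cdot\|_m$-orthonormal basis. The derivatives of (2) and (10) at $c$ in direction $e$ differ by $(1+\eta)I_1-I_2-I_3$, where
$$
\begin{aligned}
I_1&=\langle X(W)e,X(W)c\rangle-\mathbb E_U\langle X(W)e,X(W)c\rangle,\\
I_2&=\langle B_e\zeta,\operatorname{exc}(X(W)c)\rangle+\langle X(m)e,\operatorname{exc}(X(W)c)-\operatorname{exc}(X(m)c)\rangle,\\
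I_3&=\langle\hat y,X(W)e\rangle-\mathbb E_U\langle y,X(W)e\rangle .
\end{aligned}
$$
The expectations are taken with $c$ fixed, and we then set $c=\hat c$.

Lemma SA.1(b), applied to pairs of basis vectors, gives $I_1\prec\varepsilon N$. The same lemma and $\|\hat y-y\|\prec1$ give $I_3\prec\varepsilon\sqrt n$. The two excess vectors in $I_2$ have $\prec N^2/M^2=\eta^{-5}$ nonzero coordinates, so (9) gives $I_2\prec\varepsilon\eta^{-5/2}N=\eta^5\sqrt n$. The gradient of (10) at $\hat c$ is therefore $\prec\eta^5\sqrt n$. Strong convexity yields $\|\hat c-\bar c\|_m\prec\eta^4\sqrt n$. Hence $\|\bar c\|_m\prec N$, and (8) follows from (5) and Lemma SA.3.

Next,
$$
\hat\mu-\mu^\circ=P(\hat y-\mathbb E_Uy)+X(W)(\hat c-\bar c)-\{\operatorname{exc}(X(W)\hat c)-\operatorname{exc}(X(m)\bar c)\}.
$$
We bound the three terms in turn.

- Efron–Stein gives $\|\operatorname{Cov}_U(y)\|\le C$, so the first term has norm $\prec\varepsilon^{-1}$. Also $\|Pa^*\|\prec\varepsilon^{-1}$, so its inner product with $a^*$ is $\prec n^{1/4}$.
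- Lemma SA.1(a) gives $\langle a^*,X(W)e\rangle\prec1$. Thus the second term has norm, and inner product with $a^*$, both $\prec\eta^4\sqrt n$.
- The third term has $\prec\eta^{-5}$ nonzero coordinates, bounded by those of $|X(W)(\hat c-\bar c)|+|\bar B\zeta|$. Its Euclidean norm is $\prec\eta^4\sqrt n$ and its $\ell^1$ norm is $\prec\eta^{3/2}\sqrt n$. Now use $\|a^*\|_\infty\prec1$.

Finally, $\|\mu^\circ\|^2=O_{\mathbb P}(n)$, and $\operatorname{Var}_U\|\mu^\circ\|^2\prec M^2N^2$ by Lemma SA.1(b). Hence
$$
\sum_jv_j\|\bar B_{\cdot j}\|^2\le\mathbb E_U\|\mu^\circ\|^2=O_{\mathbb P}(n).
$$
Lemma SA.1(c), applied to $\{B_c\}$, gives $\|\bar B\|_F=O_{\mathbb P}(\sqrt n)$. Since $\|B_{\hat c}-\bar B\|_F\prec\eta^4\sqrt n$, we get $\hat\kappa=O_{\mathbb P}(1)$. $\square$

## SA.4 Stochastic Linearization

Put
$$
\psi_i=a_iR_i-\tau_i,\qquad q=W\circ\omega\circ R,\qquad\psi_i^*=\psi_i+q_i\xi_i=a_i^*R_i-\tau_i .
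$$

**Lemma SA.5.** *$n(\hat\tau-\tau)=\sum_i\psi_i+o_{\mathbb P}(\sqrt n)$ and $\|(I-D+P)(\omega\circ R)\|\prec M$.*

*Proof.* Let $r=(\omega-1)\circ\hat\mu$. We first show that $\langle\delta,r\rangle\prec M$ and $\|Pr\|\prec M$. By (3),
$$
r=-\omega\circ\hat\mu\circ\xi+(\omega^*-1)\circ(\hat\mu-\mu^\circ)+(\omega^*-1)\circ\mu^\circ=:r_1+r_2+r_3 .
$$
Lemma 3.1 gives $\mathbb E_W\langle\delta,r_1\rangle^2\le CM^2\|\delta\|^2$ and $\mathbb E_W\|Pr_1\|^2\le C\sum_iP_{ii}\hat\mu_i^2\le C\varepsilon^2n$. Lemma SA.4 gives $\|r_2\|\prec M$.

The coordinates of $r_3$ are $-2\zeta_im_i\mu_i^\circ/v_i$, so Lemma SA.1(a) applies. Summing over an orthonormal basis of the range of $P$ gives $\mathbb E_U\|Pr_3\|^2\prec\varepsilon^2N^2$. For $U$-measurable $e$ with $\|L(m)e\|^2+\|A_e\|_F^2\le1$, the same lemma gives
$$
\mathbb E_U\langle L(W)e,r_3\rangle^2\prec\mathbb E_U\big[\|\mu^\circ\|_\infty^2\|L(W)e\|^2\big]\prec M^2 .
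$$
By Lemma SA.2 and (9), $\|L(m)\Delta\|+\|A_\Delta\|_F\prec1$. Expanding $\Delta$ in an orthonormal basis of such vectors $e$ proves $\langle\delta,r_3\rangle\prec M$.

Put $z=\hat y-\hat\mu$. The second claim follows from $\omega\circ R=z+(y-\hat y)-r$, from $Dr=r$, and from Lemma SA.3(c).

For the first claim, $\hat a_i-a_i=-2\hat\omega_i\delta_i+O(\delta_i^2)=-2\omega_i\delta_i+O(\delta_i^2)$. Therefore
$$
\langle\hat a-a,R\rangle=-2\langle\delta,z\rangle+2\langle\delta,r\rangle+O(M\|\delta\|^2).
$$
By (7),
$$
\langle\delta,z\rangle=\langle\delta,(I-D+P)z\rangle+\langle(D-P)\delta-X(W)\Delta,\ z\rangle-\langle PX(W)\Delta,\hat y\rangle+\eta\langle\Delta,\hat c\rangle_W .
$$
Lemmas SA.2 and SA.3 bound these four terms, in the sense of $\prec$, by $M$, $\varepsilon\sqrt n$, $\varepsilon\sqrt n$ and $\eta N=\sqrt{\eta n}$. Each is $o_{\mathbb P}(\sqrt n)$. $\square$

By (3), $a_i^*Y_i-\tau_i=\zeta_ig_i$, where
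$$
g_i=\frac{(1-m_i)Y_i^++(1+m_i)Y_i^-}{v_i},\qquad|g_i|\le\frac2{v_i},\qquad|\partial_jg_i|\le\frac{H_{ij}}{v_i}. \tag{11}
$$
Let $\mathcal N_i=\{j:H_{ij}>\varepsilon\}$. Each such set has at most $K/\varepsilon$ elements, and each unit lies in at most $K/\varepsilon$ of them. Define
$$
\tilde g_i=\mathbb E_U[g_i\mid W_j,\ j\in\mathcal N_i],\qquad u_i=\tilde g_i-\frac{2\mu_i^\circ}{v_i},\qquad f=\langle\zeta,u\rangle,\qquad V^*=\frac{\mathbb E_Uf^2}n .
$$

**Lemma SA.6.** *$\|\psi^*-\zeta\circ u\|=o_{\mathbb P}(\sqrt n)$ and $\sum_i\psi_i^*=f+o_{\mathbb P}(\sqrt n)$. For each $t$,*
$$
\mathbb E_Ue^{\mathrm itf/\sqrt n}=e^{-t^2V^*/2}+o_{\mathbb P}(1).
$$

*Proof.* Let $r=g-\tilde g$. Efron–Stein in the coordinates outside $\mathcal N_i$ gives $\mathbb E_Ur_i^2\le K\varepsilon/v_i^2$. Any $F$ satisfies $v_j\mathbb E_U(\partial_jF)^2\le\mathbb E_UF^2$, so
$$
v_j\mathbb E_U(\partial_jr_i)^2\le v_i^{-2}\min(K\varepsilon,4H_{ij}^2)\le2v_i^{-2}\sqrt{K\varepsilon}\,H_{ij}.
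$$
Lemma SA.1(a) now gives $\mathbb E_U\langle\zeta,r\rangle^2\prec n\sqrt\varepsilon$. Since $\psi^*-\zeta\circ u=\zeta\circ r-a^*\circ(\hat\mu-\mu^\circ)$, the first two claims follow from Lemma SA.4.

Write $\nabla f=(\partial_jf)_j$ and $T=2\operatorname{diag}(v)^{-1}\bar B$. Then
$$
\partial u=\partial\tilde g-T,\qquad\nabla f=u+(\partial\tilde g)^\top\zeta-T^\top\zeta .
$$
The $(j,l)$ entry of the Jacobian of $(\partial\tilde g)^\top\zeta$ is at most $C\max_iv_i^{-1}$ times the number of $i$ with $j\in\mathcal N_i$ and $l\in\mathcal N_i\cup\{i\}$. Its absolute row and column sums are thus $\prec\varepsilon^{-2}\le M$. Together with (5), (8) and (11), this gives the following bounds in every norm $|\cdot|_p$:
$$
\|u\|_\infty+\|\partial u\|+\|\partial\nabla f\|\prec M,\qquad\|u\|+\|\partial u\|_F+\|\nabla f\|\prec N. \tag{12}
$$

The variable $\langle\nabla f,v\circ u\rangle$ has conditional mean $nV^*$ by Lemma SA.1(a). It has conditional variance $\prec M^2N^2$ by Lemma SA.1(b). With $F=e^{\mathrm itf/\sqrt n}$, Taylor's formula gives
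$$
|\partial_iF-\mathrm itF\,\partial_if/\sqrt n|\le t^2(\partial_if)^2/n .
$$
So, by Lemma SA.1(a), the function $\phi(t)=\mathbb E_UF$ satisfies
$$
|\phi'(t)+tV^*\phi(t)|\prec|t|\,\frac{MN}n+t^2\frac{MN^2}{n^{3/2}}\le(|t|+t^2)\eta
$$
uniformly in $t$. Apply (6). $\square$

## SA.5 Variance Estimation

Let $\gamma_{ij}=v_i\partial_j\tilde g_i$. This is a function of $(m,W)$ with $|\gamma_{ij}|\le H_{ij}\mathbf 1\{j\in\mathcal N_i\}$. For a fixed matrix $B$, define
$$
\chi(m,B)=\frac1n\sum_{i\ne j}\big\{\mathbb E_U[\gamma_{ij}\gamma_{ji}]-4B_{ji}\mathbb E_U\gamma_{ij}\big\},\qquad\text{so that}\qquad|\chi(m,B)|\le b^2+\frac{4b\|B\|_F}{\sqrt n}. \tag{13}
$$
Put $V^\dagger=q^\top\Gamma q/n$ and
$$
V^1=\frac1n\Big[\|\psi\|^2+4\operatorname{tr}(B_{\hat c}^2)-\sum_{i\ne j}q_iq_j\Gamma_{ij}\Big],\qquad V^0=V^1+\mathbb E_W\chi(m,B_{\hat c}).
$$
Both $V^0$ and $V^\dagger$ are $O_{\mathbb P}(1)$, by Lemmas SA.3 and SA.4.

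**Lemma SA.7.** *(a) $V^*=V^0+V^\dagger+o_{\mathbb P}(1)$. (b) $V^\dagger$ is within $o_{\mathbb P}(1)$ of a function of $U$. (c) $\hat V=V^1+s^2+o_{\mathbb P}(1)$.*

*Proof.* (a) We have $v_i\partial_ju_i=\gamma_{ij}-2\bar B_{ij}$. Lemma SA.1(a) therefore gives
$$
nV^*=\mathbb E_U\|\zeta\circ u\|^2+4\operatorname{tr}(\bar B^2)+n\chi(m,\bar B).
$$
By Lemma SA.4, replacing $\bar B$ with $B_{\hat c}$ changes the last two terms by $o_{\mathbb P}(n)$.

The Jacobian of $\zeta\circ u$ is $\operatorname{diag}(u)+\operatorname{diag}(\zeta)\partial u$. By (12) and Lemma SA.1(b), $\operatorname{Var}_U\|\zeta\circ u\|^2\prec M^2N^2$. The Gaussian Poincaré inequality gives $\operatorname{Var}_W\|\psi^*\|^2\le C\sum_i(1+|\hat\mu_i|)^4\le CM^2n$. Using Lemma SA.6, we obtain
$$
\mathbb E_U\|\zeta\circ u\|^2=\mathbb E_W\|\psi^*\|^2+o_{\mathbb P}(n)=\|\psi\|^2+\sum_iq_i^2\Gamma_{ii}+o_{\mathbb P}(n).
$$

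It remains to show that $\chi(m,B_{\hat c})$ concentrates given $W$. For any $F(m,W)$,
$$
\frac{\partial}{\partial m_l}\mathbb E_UF=\mathbb E_U\Big[\partial_lF+\frac{\partial F}{\partial m_l}\Big].
$$
By (11), both $\partial_l\gamma_{ij}$ and $\partial\gamma_{ij}/\partial m_l$ are bounded by $C\bar H_{il}$, and they vanish unless $j\in\mathcal N_i$. Hence
$$
\Big|\frac{\partial\chi}{\partial m_l}(m,B)\Big|\le\frac C{n\varepsilon}\sum_i\bar H_{il}(1+\|B_{\cdot i}\|).
$$
At $B=B_{\hat c}$, the gradient in $m$ has norm at most $CN/(n\varepsilon)\to0$. Since $\tanh$ is Lipschitz, the Gaussian Poincaré inequality gives $\operatorname{Var}_W\chi(m,B_{\hat c})\to0$.

(b) Put $p=\omega\circ R$, so that $q=W\circ p$. Then
$$
q^\top\Gamma q=p^\top\Gamma'p+q^\top\Gamma''q,\qquad\Gamma'_{ij}=\sinh4Q_{ij},\quad\Gamma''_{ij}=\cosh4Q_{ij}-1 .
$$
These two matrices are nonrandom and have bounded norm. Replacing $\hat\mu$ with $\mu^\circ$ in $p$ and $q$ changes the expression by $o_{\mathbb P}(n)$.

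After the replacement, (4) shows that each of the Jacobians of $p$ and $q$ is a sum of two matrices. The first is a bounded diagonal matrix times $\bar B$. The second has entries bounded by $C\bar H_{ij}(1+|\mu_i^\circ|+|\bar B_{ij}|)$. By (8), the Jacobians have operator norm $\prec M$ and Frobenius norm $\prec N$ in all conditional moments. Lemma SA.1(b) bounds the variance given $U$ by $\prec M^2N^2=\eta^3n^2$.

(c) We have $\|(\hat a-a)\circ R\|+\|\hat q-q\|\le CM\|\delta\|$. So $\hat a,\hat q$ may be replaced with $a,q$ in $\hat V$.

By part (a), $f=O_{\mathbb P}(\sqrt n)$. Lemmas 3.1, SA.5 and SA.6 then give $\sum_i\psi_i=O_{\mathbb P}(\sqrt n)$ and $\hat\tau-\tau=o_{\mathbb P}(1)$. They also give $\sum_i\psi_i\tau_i=\sum_i\zeta_iu_i\tau_i+o_{\mathbb P}(n)$. Here $\tau_i$ is free of $W_i$ and $|\partial_j\tau_i|\le H_{ij}$. By Lemma SA.1(a) and (12), the last sum is $\prec N$. Consequently
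$$
\sum_i(a_iR_i-\hat\tau)^2=\|\psi\|^2+ns^2+o_{\mathbb P}(n).
$$

For the interaction term, when $i\ne j$,
$$
\exp(4W_iW_jA_{\hat\theta,ij})-1-\Gamma_{ij}=4W_iW_jA_{\Delta,ij}+O(|A_{\Delta,ij}|\bar H_{ij}).
$$
Multiplying by $q_iq_j$ and summing gives $4p^\top A_\Delta p+O(\|A_\Delta\|_F\|q\|_\infty\|q\|)$. The remainder is $\prec M\sqrt n$. By Lemmas SA.3(b) and SA.5,
$$
|p^\top A_\Delta p|\le\|(D-P)A_\Delta\|\,\|p\|^2+C\|(I-D+P)p\|\,\|p\|\prec\varepsilon n+M\sqrt n .
$$
Both bounds give $o_{\mathbb P}(n)$, even if $\hat\theta$ is inconsistent. $\square$

## SA.6 Proofs: Main Paper

**Proof of Lemma 3.1.** Since $w^\top Qw=w^\top A_\theta w+\lambda n$, the joint density of $(W,U)$ at $(w,u)$ is $e^{w^\top u}$ times a function of $u$. This proves the first statement. The moments of $\xi$ follow from the Gaussian moment generating function. Finally, $|\Gamma_{ij}|\le C|Q_{ij}|$. $\square$

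**Proof of Lemma 3.2.** Let $F=\langle q,\xi\rangle/\sqrt n$ and condition on $W$. Tilting by $1+\xi_i$ shifts $G$ by $-2W_iQ_{\cdot i}$. This increases $F$ by $d_i=n^{-1/2}\sum_j\Gamma_{ij}q_j(1+\xi_j)$. Thus
$$
\mathbb E_W[Fe^{\mathrm itF}]=n^{-1/2}\sum_iq_i\,\mathbb E_W\big[e^{\mathrm itF}(e^{\mathrm itd_i}-1)\big].
$$
The sum $n^{-1/2}\sum_iq_id_i$ has conditional mean $V^\dagger$ and conditional variance $O(\|q\|_\infty^2/n)$. Also $\sum_i\mathbb E_Wd_i^2=O(1)$. Taylor's formula and (6) give $\mathbb E_We^{\mathrm itF}=e^{-t^2V^\dagger/2}+o(1)$.

The variable $V^\dagger$ is bounded, so $V^0$ is tight by (c). Take any subsequence along which $V^0\rightsquigarrow V_\infty$. Fix $t,t'$ and put $J=\exp(\mathrm it'V^0+t^2V^\dagger/2)$. This is a bounded function of $W$. By (b) and (c), it is also within $o_{\mathbb P}(1)$ of a bounded function of $U$.

We may therefore evaluate $\mathbb E[Je^{\mathrm it(S+F)}]$ by conditioning on $W$ or by conditioning on $U$. Equating the two results gives
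$$
\mathbb Ee^{\mathrm itS+\mathrm it'V^0}=\mathbb E\big[Je^{-t^2V^*/2}\big]+o(1)\to\mathbb Ee^{\mathrm it'V_\infty-t^2V_\infty/2},
$$
where the limit uses (c) and the boundedness of $Je^{-t^2V^*/2}$.

The left side has modulus at most one. Taking $t'=0$ and $t\to\infty$ forces $V_\infty\ge0$ almost surely. The limit is then the characteristic function of $(V_\infty^{1/2}\mathsf Z,V_\infty)$. Every subsequence has a further subsequence of this kind, so both conclusions follow. $\square$

**Proof of Theorem 3.1.** Apply Lemma 3.2 with $S=n^{-1/2}\sum_i\psi_i$. Lemma SA.3(c) bounds $q$, Lemma SA.6 gives condition (a), and Lemma SA.7 gives conditions (b) and (c). Part 1 then follows from Lemma SA.5. Part 2 follows from Lemma SA.4, Lemma SA.7(c) and (13). $\square$

**Proof of Theorem 3.2.** *Upper bounds.* Since $a=\mathbb E_Wa^*$, Jensen's inequality, (11) and Lemma SA.1(a) give
$$
\mathbb E\Big\{\sum_i(a_iY_i-\tau_i)\Big\}^2\le\mathbb E\langle\zeta,g\rangle^2\le n(C+b^2).
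$$
Also $\mathbb E|\langle\hat a-a,Y\rangle|\le C\sqrt n$ by Lemma SA.2. Neither bound uses the row or column sums of $H$. This proves the upper bound in part 1.

Under Assumption 2, one flip changes $\tau$ by at most $2K/n$, so $\mathbb E|\tau-\bar\tau|\le2K\sigma(\theta)$. Moreover $\sigma(\theta)\ge1/(C\sqrt n)$. To see this, average over $\phi(w)=\sum_i\pm w_i/(2n)$ with random signs, and use Khintchine's inequality and $|\mathbb EW_i|\le\tanh(kK)$. The upper bound in part 2 follows.

*Lower bound in part 1.* Let $d=\min\{n,1+\lfloor b_0^2/4\rfloor\}$. Form $\lfloor n/d\rfloor$ groups of size $d$, and give any remaining units zero outcomes. For each group $\mathcal G$, independently draw a uniform sign $z_{\mathcal G}$ and choose with equal probability between
$$
Y_i(w)=z_{\mathcal G}w_i\qquad\text{and}\qquad Y_i(w)=z_{\mathcal G}\prod_{j\in\mathcal G\setminus\{i\}}w_j\qquad(i\in\mathcal G).
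$$
Then $b^2\le4(d-1)\le b_0^2$. Under either choice, $Y_i=z'_{\mathcal G}W_i$ for a uniform sign $z'_{\mathcal G}$, so the choices are independent of the data. A group contributes $2dz'_{\mathcal G}/n$ to $\tau$ under the first choice and zero under the second. By Khintchine's inequality, the Bayes risk is at least $C^{-1}\sqrt{d/n}$.

*Lower bound in part 2.* Take an admissible $\phi$ with mean zero, so that $|\phi|\le1$. Draw $t$ uniformly from $[-2,2]$ and an independent uniform sign $z$. Set
$$
Y_i(w)=\mathbf 1\{w_i=1\}\,\{t+z\phi(w)\}/3 .
$$
Assumption 2 holds, and $|\bar\tau-t/3|\le1/(3n)$. The data are a function of $W$ and $t'=t+z\phi(W)$.

Given $W$, the event $|t'|\le2-|\phi(W)|$ has probability at least $1/2$. On this event, the two values $t=t'\pm\phi(W)$ are equally likely a posteriori. The Bayes risk is thus at least $\mathbb E|\phi(W)|/6-1/(3n)$. Take the supremum over $\phi$ and use $\sigma(\theta)\ge1/(C\sqrt n)$. $\square$

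**Proof of Theorem 4.1.** Take any sequence of models in $\mathcal M_n$. By Theorem 3.1(2), the maximum defining $\hat{\mathcal C}(\alpha)$ is $O_{\mathbb P}(1)$ and is at least $\max(V,\nu)-o_{\mathbb P}(1)$. By Theorem 3.1(1), every subsequential limit of $\sqrt n(\hat\tau-\tau)/\max(V,\nu)^{1/2}$ is $\mathsf Z$ times an independent factor in $[0,1]$. This proves the claims on coverage and length. Under the additional conditions, the maximum is $V+o_{\mathbb P}(1)$ and the factor equals one. $\square$

**Proof of Theorem 5.1.** We use entropy dissipation to obtain local stationarity, as in [16]. Let $\rho_t$ be the density of the state at time $t$ with respect to $\mathbb P_\theta$. Put $\mathcal E(\rho)=\sum_i\mathbb E_\theta(\partial_i\sqrt\rho)^2$.

The entropy $\mathbb E_\theta[\rho_t\log\rho_t]$ lies in $[0,Cn]$, because $\min_w\mathbb P_\theta(w)\ge e^{-Cn}$. Its time derivative is
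$$
-\sum_i\mathbb E_\theta\big[\operatorname{sech}^2\big((L(W)\theta)_i\big)\,\partial_i\rho_t\,\partial_i\log\rho_t\big]\le-C^{-1}\mathcal E(\rho_t),
$$
since $(x-x')(\log x-\log x')\ge4(\sqrt x-\sqrt{x'})^2$.

Let $r=t_n/n^3$. There is a time $t'\in[t_n,t_n+nr^{1/4}]$ with $\mathcal E(\rho_{t'})\le Cr^{-1/4}\to0$. The numbers of revisions by times $t_n$ and $t'$ are Poisson with means $nt_n$ and $nt'$. By the Hellinger bound, their total variation distance is at most $\sqrt{nt'}-\sqrt{nt_n}\le r^{-1/4}$. The same then holds for the two states, so it suffices to treat $\rho=\rho_{t'}$.

Keep $\mathbb E_W$ and $\mathbb E_U$ as the kernels of Lemma 3.1. Let $\mathbb P'$ and $\mathbb P''$ have densities $\rho(W)$ and $\mathbb E_U\rho$ with respect to the equilibrium law of $(W,U)$. Under $\mathbb P'$, the assignment has the required law, and $\mathbb E_W$ is the conditional expectation given $W$. Under $\mathbb P''$, $\mathbb E_U$ is the conditional expectation given $U$. Cauchy–Schwarz and Efron–Stein give
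$$
d_{\mathrm{TV}}(\mathbb P',\mathbb P'')^2\le\mathbb E_\theta\big(\sqrt\rho-\sqrt{\mathbb E_U\rho}\big)^2\le2\,\mathbb E_\theta\operatorname{Var}_U\sqrt\rho\le2\mathcal E(\rho)\to0 .
$$

The proofs of Theorems 3.1 and 4.1, including the $O_{\mathbb P}$ statement of Lemma SA.2, use the joint law of $(W,U)$ in only two ways. One is the conditional Markov inequality, which turns a bound in probability on $\mathbb E_W|F|$ or $\mathbb E_U|F|$ into one on $F$. The other is the identity $\mathbb EF=\mathbb E\,\mathbb E_WF=\mathbb E\,\mathbb E_UF$ for bounded $F$.

For $\mathbb E_W$, both hold exactly under $\mathbb P'$. For $\mathbb E_U$, both hold exactly under $\mathbb P''$, and hence up to $o(1)$ under $\mathbb P'$. The two theorems therefore hold under $\mathbb P'$. $\square$
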